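# On the Power of One Example in Distance-Based Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the structure of string-to-string maps that are Lipschitz for edit distance and have outputs of linear length. On inputs of length $n$ with independent, identically distributed letters, every such map agrees, up to $\delta n$ expected edits, with a concatenation of boundedly many pieces. Each piece is a fixed string or a pass over part of the input that rewrites short blocks by a fixed table. Consequently the whole class, including every bi-Lipschitz embedding in it, can be learned to error $\delta n$ from **one** random example, in quadratic time and without experts. The main step is a junta theorem for edit distance, which extends to edit space the known structure theorem for Lipschitz maps between Hamming cubes. It also shows that $\Theta(\log n)$ examples are necessary and sufficient when the input carries only the Hamming metric.

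## 1. Introduction

In translation, transcription and related tasks, both instances and labels are strings, and a small change to an instance should cause a small change to its label. Papakonstantinou, Xu and Yang (2016) asked whether this property alone makes learning possible. They observed that isometries of the Hamming cube are learnable from $n+1$ queries. For bi-Lipschitz maps between edit spaces they proved an error lower bound of $\Omega(n^{0.499})$, even with expert advice. They concluded that structure beyond geometry is needed, and left positive results as the main open problem.

We give such a result for the entire class. We measure error as a fraction of the length, as the word error rate does, and draw inputs from a memoryless source.

**What can a Lipschitz map do?** It can reverse its input, swap the two halves, or rewrite each letter according to its neighbors. It can also go through all contexts of length five and list, for each one, the letters that follow it in the input. Each of these maps makes a bounded number of passes over the input and applies a local rule in each pass.

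It cannot interleave the two halves letter by letter, because one deletion would change which letters are neighbors throughout the output. Interleaving is an isometry of the Hamming cube, so insertions and deletions impose real constraints. We prove that, up to a small fraction of errors, they leave only fixed strings and boundedly many local passes.

> *On random inputs, a map that respects edit distance is necessarily close to a phrase-table model. One long example contains enough information to recover the model.*

**Lipschitz maps and juntas.** A junta is a function of boundedly many variables. For Lipschitz maps between Hamming cubes, the theorem of Friedgut (1998) implies that most output coordinates are close to juntas (Benjamini et al., 2014). Analogues hold for solid cubes (Austin, 2016) and for grids and tori (Benjamini et al., 2016). These proofs treat each output coordinate separately. That is impossible in edit space, where one insertion moves all later letters. For edit-valued maps, Bhattacharya et al. (2025) proved that an *exact isometry* from the Hamming cube interleaves the input bits, possibly permuted and complemented, with fixed strings. We know of no earlier structure theorem for arbitrary Lipschitz constants.

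One could embed the outputs into $\ell_1$ (Ostrovsky & Rabani, 2007) and apply low-degree learning (Linial et al., 1993). This takes $2^{n^{o(1)}}$ examples, a bound exponential in the distortion. A recent preprint shows that this distortion is essentially optimal (OpenAI, 2026). We use the embedding only on strings of bounded length.

**Local rules and edit distance.** The Curtis–Hedlund–Lyndon theorem derives locality from continuity and shift equivariance (Hedlund, 1969). Ben Ramdhane and Guillon (2022) show that local rules with variable-length outputs are Lipschitz for an edit-type pseudometric. Our structure theorem is an approximate converse for finite strings, and it assumes no equivariance.

**Our Contribution.** Fix the alphabet, the Lipschitz constant and an accuracy $\delta>0$. Outputs have length $O(n)$, and "close" means within $\delta n$ edits in expectation.

**Theorem 1** (informally stated). *Lipschitz maps between edit spaces are learnable from one random example.*

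**Theorem 2** (informally stated). *Every such map is close to a concatenation of boundedly many fixed strings and table-driven passes.*

**Theorem 3** (informally stated). *Every Lipschitz map from Hamming space to edit space is close to a concatenation of juntas.*

**Theorem 4** (informally stated). *Learning this larger class takes $\Theta(\log n)$ examples.*

**The Role of Random Inputs.** These results are consistent with the lower bounds of Papakonstantinou et al., which concern errors of size $o(n)$. A variant of their "beacon" construction shows that randomness is needed. For nonempty $Q\subseteq\{0,1\}^n$, the map $x\mapsto x1^k0^{n-k}$ with $k=\mathsf{ed}(x,Q)$ is bi-Lipschitz. A deterministic learner with $2^{o(n)}$ queries cannot tell whether $Q$ is the whole cube or its own query set, so it errs by $\Omega(n)$ on uniform inputs. Distribution-free learning also fails: draw inputs from an exponentially large code of linear edit distance, and let $Q$ be a random subset of the code.

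## 2. Preliminaries and notation

**Strings and Alignments.** Let $\Sigma$ be a finite alphabet. We write $d_H$ for Hamming distance and $\mathsf{ed}$ for edit distance. An *alignment* of $u$ with $v$ is an increasing partial matching of their positions that pairs equal letters. Its *cost* is the number of unmatched positions in both strings. Costs are subadditive under composition. The least cost $d(u,v)$ satisfies $\mathsf{ed}\le d\le2\,\mathsf{ed}$, and we measure errors by $d$.

For string-valued functions of a random input with independent letters, put $\mathbb D(U,V)=\mathbb E\,d(U(x),V(x))$. We say that $U$ is *within $e$* of $V$ if $\mathbb D(U,V)\le e$. We use three elementary facts.

- **(F1)** The distance $d$ is subadditive under concatenation. If $u=u_1\cdots u_k$, then any $v$ can be cut as $v_1\cdots v_k$ with $\sum_i d(u_i,v_i)=d(u,v)$.
- **(F2)** For an interval $I$ of positions, $d(u[I],v[I])\le3d(u,v)$, where positions past the end of a string are ignored. Indeed, an optimal alignment displaces each end of $I$ by at most $d(u,v)$.
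- **(F3)** If $U$ and $V$ read disjoint sets of variables, then $U$ is within $\mathbb D(U,V)$ of a constant string.

**The Learning Setting.** Fix an integer $L\ge1$. A concept is a map $\mathsf r:\Sigma^n\to\Sigma^{\le Ln}$. It belongs to $\mathfrak E_L$ if $d(\mathsf r(x),\mathsf r(y))\le L\,\mathsf{ed}(x,y)$ for all $x,y$. It belongs to $\mathfrak H_L$ if $d(\mathsf r(x),\mathsf r(y))\le L\,d_H(x,y)$ for all $x,y$. Thus $\mathfrak E_L\subseteq\mathfrak H_L$. The generalization error of a hypothesis $h$ is $\mathcal R(h)=\mathbb D(\mathsf r,h)$.

**Sweeps and Programs.** Cut $x$ into consecutive blocks $X_1,X_2,\dots$ of a common length $B\le K$, ignoring any remainder. Let $\rho:\Sigma^B\to\Sigma^{\le K}$ be a table. A *$K$-sweep* is a map
$$x\mapsto\rho(X_i)\rho(X_{i+1})\cdots\rho(X_j)\qquad\text{or}\qquad x\mapsto\rho(X_j)\rho(X_{j-1})\cdots\rho(X_i),$$
where the range of blocks is fixed and may be empty.

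A *program of complexity $K$* is a concatenation $g_1(x)\cdots g_m(x)$ of $m\le Kn$ *cells*. Each cell reads at most $K$ variables and outputs at most $K$ letters, and each variable is read by at most $K$ cells.

**Concentration.** The following consequences of the inequality of McDiarmid (1989) are standard. Part (b) is a form of the blowing-up lemma (cf. Marton, 1986).

**Lemma 5.** *Let $f_1,\dots,f_N$ be functions of $n$ independent variables, each changing by at most $c$ when one variable changes. Let $\Delta=\max_i|f_i-\mathbb Ef_i|$. Then $\Pr[\Delta>t]\le2Ne^{-2t^2/(c^2n)}$ and $\mathbb E\Delta\le c\sqrt{n\ln 2N}$. Hence:*

*(a) $\min_i\mathbb Ef_i\le\mathbb E\min_if_i+c\sqrt{n\ln2N}$.*

*(b) Partition the product space into at most $N$ classes. If $X$ and $Y$ both have the product law, with any coupling, then the expected Hamming distance from $X$ to the class of $Y$ is at most $2\sqrt{n\ln2N}$.*

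For (b), let $f_i$ be the distance to class $i$. If $Y$ lies in class $i$, then $f_i(X)=f_i(X)-f_i(Y)\le\Delta(X)+\Delta(Y)$.

**Two Published Theorems.** We also use the following results.

- (Ostrovsky & Rabani, 2007.) Edit distance on $\{0,1\}^b$ embeds into $\ell_1$ with distortion $2^{O(\sqrt{\log b\log\log b})}$.
- (Bourgain, 2002; see Khot & Naor, 2006, Section 4.) For every $\beta>0$ and all sufficiently small $\varepsilon$, there is $K$ with the following property. Let $y\in\{0,1\}^n$ be uniform, and obtain $y'$ by flipping each bit independently with probability $\varepsilon$. If a Boolean function $f$ has $\Pr[f(y)\ne f(y')]\le\varepsilon^{0.7}$, then it agrees with a function of $K$ variables on all but a $\beta$ fraction of inputs.

**Conventions.** In proofs, $O(\cdot)$ hides factors depending only on $L$ and $|\Sigma|$. The letter $C$ denotes constants that may also depend on previously fixed parameters. No constant depends on $n$, the concept or the input law. We take $\delta\le1/100$ and $n$ large, and prove error bounds $O(\delta)n$; rescaling $\delta$ gives the statements. For bounded $n$ the two structure theorems are trivial.

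## 3. Structure and learnability of Lipschitz maps into edit space

In all four theorems, the constants $K,C,c,n_0$ depend only on $|\Sigma|$, $L$ and $\delta>0$.

**Theorem 1.** *There is an algorithm, running in time $Cn^2$, with the following property. Let $n\ge n_0$, let $\mathsf r\in\mathfrak E_L$, and let the input letters be i.i.d. with any law on $\Sigma$. Given one random example $(x,\mathsf r(x))$, the algorithm outputs $h$ with $\mathcal R(h)\le\delta n$, with probability at least $1-e^{-cn}$.*

**Theorem 2.** *For every $\mathsf r\in\mathfrak E_L$ and every i.i.d. input law, $\mathsf r$ is within $\delta n$ of a concatenation of at most $K$ pieces, each a constant string or a $K$-sweep.*

**Theorem 3.** *For every $\mathsf r\in\mathfrak H_L$ and every product input law, $\mathsf r$ is within $\delta n$ of a program of complexity $K$.*

**Theorem 4.** *For $n\ge n_0$ and any product law, $C\log n$ random examples suffice to learn $\mathfrak H_L$ to error $\delta n$ with probability $1-e^{-cn}$. Conversely, for uniform binary inputs, every randomized learner making at most $\frac12\log_2n$ adaptive queries has expected error $\Omega(n)$ on some concept in $\mathfrak H_2$.*

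### 3.1. Warm-Up: From Structure to Learning

*Proof idea:* The loss of a sweep on one input is concentrated within $o(n)$ of its mean, and there are only polynomially many sweeps. One example therefore tests all of them. Whatever no sweep explains can be memorized.

*Proof of Theorem 1 from Theorem 2.* Apply Theorem 2 with accuracy $\delta^2$, obtaining $K$ and an approximation $h^*$. Cut the output positions into $m$ intervals $I_j$ of length $\ell=\lceil\delta n/K\rceil$, where $m\ell=O(n)$. Put $\mathsf r_j(x)=\mathsf r(x)[I_j]$.

For each $j$, the learner looks for a $K$-sweep $U$ with $d(U(x),\mathsf r_j(x))\le2\delta\ell$. If one exists, it sets $h_j=U$. Otherwise $h_j$ is the constant string $\mathsf r_j(x)$. It outputs $h=h_1\cdots h_m$. There are boundedly many tables. For each table and direction, the usual edit-distance dynamic program, with free start and end at block boundaries, finds the best range in quadratic time.

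Let $\mathcal U$ consist of all $K$-sweeps and all substrings of the constant pieces of $h^*$. This family has at most $Cn^2$ members and does not depend on $x$. By (F2) and Lemma 5, with probability $1-e^{-cn}$ we have $d(\mathsf r(x),h^*(x))\le2\delta^2n$ and
$$|d(\mathsf r_j(x),U(x))-\mathbb D(\mathsf r_j,U)|\le\delta\ell\qquad\text{for all }j\text{ and all }U\in\mathcal U.$$
Assume these events. Whenever $h_j$ is a sweep, $\mathbb D(\mathsf r_j,h_j)\le3\delta\ell$.

Use (F1) to cut $h^*(x)=v_1\cdots v_m$ against the strings $\mathsf r_j(x)$. For all but $K+2\delta n/\ell$ indices, $v_j$ lies inside one piece of $h^*$ and $d(\mathsf r_j(x),v_j)\le\delta\ell$. For such an index, some $U\in\mathcal U$ has $d(\mathsf r_j(x),U(x))\le\delta\ell+2K\le2\delta\ell$. If the learner found no sweep, this $U$ is constant, and
$$\mathbb D(\mathsf r_j,h_j)\le\mathbb D(\mathsf r_j,U)+d(U,\mathsf r_j(x))\le5\delta\ell .$$
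Each remaining index costs at most $2\ell$. The total is $O(\delta)n$. □

*Proof of Theorem 4 from Theorem 3.* There are at most $e^{Cn\log n}$ programs of complexity $K$. The average loss of one of them on $q$ examples is a function of $qn$ variables with differences at most $C/q$. By Lemma 5, if $q$ is a large multiple of $\log n$, all these averages are within $\delta n$ of their means with probability $1-e^{-cn}$. Output a program of least average loss.

For the lower bound, let $\mathsf r$ permute the coordinates by a uniformly random permutation. Classify input coordinates by their values in the queries, and output coordinates by their values in the answers. There are at most $\sqrt n$ classes, of sizes $n_i$. Given the transcript, the permutation is uniform among those that respect the classes. So for a fresh input $y$ with $k_i$ ones in class $i$, the label is uniform on $\prod_i\binom{n_i}{k_i}$ strings. Moreover,
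$$\mathbb E_y\prod_i\binom{n_i}{k_i}^{-1}=2^{-n}\prod_i(n_i+1)=2^{-n+o(n)} .$$
For a small absolute constant $c$, at most $2^{n/2}$ labels lie within distance $cn$ of any prediction. The loss therefore exceeds $cn$ with probability $1-o(1)$. □

### 3.2. A Junta Theorem for Edit Distance

*Proof idea:* We want to cut $\mathsf r(y)$ into short blocks that keep their identity when $y$ is perturbed. We join $y$ to a reference input $z$ in boundedly many steps and carry positions of $\mathsf r(z)$ along stable alignments. This fails only in repetitive parts of the output. Those parts carry little information, so concentration lets us replace them by constants. The remaining blocks are noise stable, and hence close to juntas.

**Reduction to Uniform Bits.** Choose $q$ with $|\Sigma|2^{-q}\le\delta$. Each letter $x_i$ can be coupled with $q$ uniform bits from which it is decoded correctly with probability at least $1-\delta$. Composing $\mathsf r$ with the decoding gives a Lipschitz map on $\{0,1\}^{qn}$. Approximate that map within $\delta n$ by a program. Generate the bits for $x_i$ from $x_i$ and independent auxiliary randomness, and then fix the auxiliary randomness by averaging. The result is a program for $\mathsf r$ with error $O(\delta)n$. So we may assume that inputs are uniform in $\{0,1\}^n$.

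Fix a parameter $\lambda\ge1$, to be chosen at the end. Put $\theta=\delta/\lambda$ and $k=\lceil\lambda/\delta\rceil$.

**Stable Alignments.** We stabilize alignments by a quadratic penalty, a standard device in learning theory (Bousquet & Elisseeff, 2002). Kumabe and Yoshida (2022) obtain stable alignments by other means.

Identify an alignment of $u$ with $v$ with its indicator vector on pairs of positions. Let $w=w(u,v)$ be the unique maximizer of
$$J(w)=\sum_ew_e-\theta\sum_ew_e^2$$
over the convex hull of all alignments. For $\tau>1/2$, put $A_\tau(u,v)=\{e:w_e\ge\tau\}$. Any two pairs in this set occur in a common alignment, so the set is itself an alignment. Exchanging $u$ and $v$ transposes it. Let $H_\tau(u,v)$ be the set of positions of $u$ that it matches.

**Lemma 6.** *Let $\alpha$ align $u$ with $u'$ and $\beta$ align $v$ with $v'$, with total cost $\Delta$. Let $\tau>\tau'>1/2$. Then all but $\Delta+\Delta/(\theta(\tau-\tau')^2)$ pairs $(i,j)\in A_\tau(u,v)$ satisfy $(\alpha i,\beta j)\in A_{\tau'}(u',v')$.*

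*Proof.* Let $w,w'$ be the two maximizers. Write $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ counts the unmatched positions of $u$ and $v$. Transport $w$ by $(\alpha,\beta)$, dropping pairs whose image is undefined. This gives a feasible point $\tilde w$ for $(u',v')$. Rows and columns of $w$ have mass at most one, so $J(\tilde w)\ge J(w)-\Delta_1$. Transporting $w'$ in the other direction gives $J(w)\ge J(w')-\Delta_2$. By strong concavity at the maximizer $w'$,
$$\theta\|\tilde w-w'\|_2^2\le J(w')-J(\tilde w)\le\Delta .$$
At most $\Delta_1$ pairs of $A_\tau(u,v)$ were dropped. Every other exceptional pair contributes at least $(\tau-\tau')^2$ to the squared norm. □

For an alignment $\beta$ of $u$ with itself, let $S(\beta)$ be the set of positions not matched to themselves. Define
$$\Psi_\lambda(u)=\max_\beta\big(|S(\beta)|-\lambda\operatorname{cost}\beta\big).$$
This lies in $[0,|u|]$ and is nonincreasing in $\lambda$. Self-alignments are central to synchronization strings (Haeupler & Shahrasbi, 2021). Their link with compressibility, used in (i) below, appears in Cassis et al. (2023).

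**Lemma 7.** *Let $\Lambda\ge\lambda$ and $|u|\le Ln$. Put $Z(u)=S(\beta^*)$, where $\beta^*$ attains $\Psi_\Lambda(u)$.*

*(i) $Z(u)$ consists of at most $Ln/\Lambda$ intervals. As $u$ varies, the tuple of words on these intervals takes at most $e^{\epsilon_\Lambda n}$ values, where $\epsilon_\Lambda\to0$ as $\Lambda\to\infty$.*

*(ii) For every $v$, the number of positions of $u$ outside $Z(u)\cup H_{0.9}(u,v)$ is at most*
$$20\lambda\big(d(u,v)+2\theta|u|\big)+10\big(\Psi_\lambda(u)-\Psi_\Lambda(u)\big).$$

*Proof.* (i) Comparison with the identity gives $\operatorname{cost}\beta^*\le Ln/\Lambda$. Start at a position of $Z(u)$ and iterate $\beta^*$. The orbit is strictly monotone, cannot pass a fixed position, and preserves the letter. It ends at an unmatched position of the same interval. So every interval contains an unmatched position, and the words are determined by $|u|$, the unmatched positions on both sides, and their letters. Counting these data proves (i).

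(ii) Any two self-alignments can be merged into one whose cost is at most the sum of their costs and which fixes only positions fixed by both. To see this, draw them as lattice paths, with diagonal steps for matched pairs and horizontal or vertical steps for unmatched positions. Reflect all parts below the main diagonal, and take the upper envelope of the two paths. The envelope uses only steps of the reflected paths, and it uses a step of the main diagonal only if both do.

Merge $\beta^*$ with an arbitrary $\beta$. Since $|Z(u)|-\lambda\operatorname{cost}\beta^*\ge\Psi_\Lambda(u)$, we get
$$|S(\beta)\setminus Z(u)|\le\lambda\operatorname{cost}\beta+\Psi_\lambda(u)-\Psi_\Lambda(u).\tag{1}$$
Let $P,P'$ be independent random alignments with mean $w(u,v)$. Comparing $J(w)$ with its value at an optimal alignment gives $\mathbb E\operatorname{cost}P\le d(u,v)+2\theta|u|$. The self-alignment $\beta=P'^{-1}P$ fixes a position $i\notin H_{0.9}(u,v)$ with probability $\sum_jw_{ij}^2\le0.9$. Take expectations in (1). □

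**Chains to a Reference String.** Let $y,z$ be independent uniform inputs, and let $\omega:[n]\to[k]$ be a uniformly random coloring. Let $x^s$ equal $z$ on the coordinates of color at most $s$, and $y$ elsewhere. Put $u_s=\mathsf r(x^s)$, so that $u_0=\mathsf r(y)$ and $u_k=\mathsf r(z)$.

A *chain* consists of a position of $u_k$, its *start*, and integer offsets $e_{k-1},\dots,e_1\in[-D,D]$. To follow it at threshold $\tau$, cross from $u_k$ to $u_{k-1}$ by $A_\tau$, move by $e_{k-1}$, cross to $u_{k-2}$, and so on. If this reaches $u_0$, the chain is *$\tau$-present* at $y$, and the position reached is its *end*. Lowering the threshold preserves both presence and the end. Two $0.6$-present chains *cross* if one starts strictly before the other but does not end strictly before it.

**Lemma 8.** *There are constants $D,Q,C$ for which the following hold.*

*(i) On average over $y,z,\omega$, all but $\delta n$ positions of $H_{0.9}(u_0,u_1)$ are ends of $0.8$-present chains.*

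*(ii) Fix $z,\omega$ and $\tau\ge0.7$. For any $y,y'$, let $\alpha$ be an optimal alignment of $\mathsf r(y)$ with $\mathsf r(y')$. All but $C\,d_H(y,y')$ of the chains $\tau$-present at $y$ are $(\tau-0.05)$-present at $y'$, with their two ends matched by $\alpha$.*

*(iii) Each chain crosses at most $Q$ others, and at most $Q$ chains share a start.*

*Proof.* (i) Let $\tau>\tau'>1/2$, $\kappa>0$ and $0<s<k$. We claim that for $D'$ large, the expected number of positions of $H_\tau(u_s,u_{s-1})$ farther than $D'$ from $H_{\tau'}(u_s,u_{s+1})$ is at most $\kappa n$.

Condition on $x^s$. Then $x^{s-1}$ and $x^{s+1}$ have the same product law, in which each bit of $x^s$ is resampled with probability $1/k$. Cut $u_s$ into intervals of length $D'$. Classify inputs $x$ by the set of intervals that meet $H_{\tau'}(u_s,\mathsf r(x))$. There are at most $2^{Ln/D'+1}$ classes. By Lemma 5(b), the class of $x^{s+1}$ contains a point $x^*$ with $\mathbb E\,d_H(x^{s-1},x^*)=O(n/\sqrt{D'})$. Every position counted in the claim lies in $H_\tau(u_s,u_{s-1})\setminus H_{\tau'}(u_s,\mathsf r(x^*))$. Lemma 6, with the identity alignment on $u_s$, proves the claim.

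Now take thresholds $0.9=\tau_1>\dots>\tau_k\ge0.8$. Starting in $H_{0.9}(u_0,u_1)$, cross to $u_1$. On reaching $u_s$ with $s<k$, move to a nearest point of $H_{\tau_{s+1}}(u_s,u_{s+1})$ and cross again, giving up if the move is longer than $D_s$. At most $\Pi_s=\prod_{i<s}(2D_i+1)$ initial positions arrive at any one position of $u_s$. Choose the $D_s$ successively by the claim, with $\kappa=\delta/(k\Pi_s)$, and let $D=\max_sD_s$. We give up on at most $\delta n$ positions on average. The other walks, reversed, are the required chains.

(ii) Align $\mathsf r(x^s(y))$ with $\mathsf r(x^s(y'))$ optimally for each $s$, using $\alpha$ for $s=0$ and the identity for $s=k$. Each alignment costs at most $L\,d_H(y,y')$. They carry a chain to the same chain at $y'$, unless it uses an exceptional pair of Lemma 6 or passes within distance $D$ of an insertion or deletion. At most $(2D+1)^k$ chains arrive at any position, since the offsets then determine the start. The bound follows.

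(iii) Alignments preserve order. So two crossing chains arrive within distance $2D$ of each other in some $u_s$. Take $Q=k(4D+1)(2D+1)^k$. □

**Short Noise-Stable Strings.** Khot and Naor (2006) applied Bourgain's theorem to cuts of edit space to prove non-embeddability. We apply it to the cuts supplied by an embedding. Below, $y'$ is obtained from $y$ by flipping each bit with probability $\varepsilon$.

**Lemma 9.** *Fix $C$ and $\beta>0$. For all sufficiently small $\varepsilon$ there is $K_0$ with the following property. If $b\le C\varepsilon^{-4}$ and $F:\{0,1\}^n\to\Sigma^{\le b}$ satisfies $\mathbb E\,d(F(y),F(y'))\le\varepsilon^{0.9}b$, then $F$ is within $\beta b$ of a function of $K_0$ variables with values in $\Sigma^{\le b}$.*

*Proof.* Encode the $i$th letter of $\Sigma$ as $1^i0^{|\Sigma|+1-i}$. In a concatenation of codewords, a codeword can occur only at a codeword boundary, so the encoding changes $d$ by a constant factor. Pad with zeros to a common length, apply the Ostrovsky–Rabani embedding, and add the original length as a coordinate. After scaling, this gives $\iota:\Sigma^{\le b}\to\ell_1$ with
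$$d(u,v)\le\|\iota u-\iota v\|_1\le\varepsilon^{-0.1}d(u,v).$$
Place independent Poisson processes of rate $1/b$ on the coordinate axes. Let $\chi(u)$ be the parity of the total number of points between $0$ and the coordinates of $\iota u$. Then $\Pr[\chi(u)\ne\chi(v)]=\frac12(1-e^{-2\|\iota u-\iota v\|_1/b})$. Since $d(u,v)\le2b$,
$$\frac{d(u,v)}{5b}\le\Pr[\chi(u)\ne\chi(v)]\le\frac{\varepsilon^{-0.1}d(u,v)}b .$$
By Markov's inequality, $\chi\circ F$ satisfies the hypothesis of Bourgain's theorem with probability at least $1-\varepsilon^{0.1}$. For each such $\chi$, take a junta approximating $\chi\circ F$ with error $\beta/20$. There are boundedly many functions $\chi$ on $\Sigma^{\le b}$, so together these juntas read a bounded set of variables. Obtain $y''$ from $y$ by resampling all other variables. Then
$$\mathbb E\,d(F(y),F(y''))\le5b\,(\beta/10+\varepsilon^{0.1})\le\beta b.$$
Fix the resampled values by averaging. □

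**Cutting the Output into Blocks.**

**Lemma 10.** *There are constants $b,K_0$ such that for every $z,\omega$ the following objects exist. There are $M\le n$ functions $G_i$ with values in $\Sigma^{\le b}$, each reading at most $K_0$ variables. For each $y$ there are disjoint intervals $B_1(y),\dots,B_M(y)$ of positions of $\mathsf r(y)$, in this order, possibly empty, and of length at most $b$. They satisfy*
$$\mathbb E\sum_id\big(\mathsf r(y)[B_i(y)],G_i(y)\big)=O(\delta)n,$$
*and on average all but $O(\delta)n$ of the $0.8$-present chains end in $\bigcup_iB_i(y)$.*

*Proof.* Let $a$ be a large integer, and put $\varepsilon=a^{-1/2}$ and $b=\lceil Q/\delta\rceil a^2$. Constants $C$ in this proof do not depend on $a$. Cut $\mathsf r(z)$ into intervals of length $a$, and sort the chains into *groups* by the interval containing their start.

*A fixed set of reliable groups.* Let $\mathcal G(y)$ be the set of groups with at least $2\delta a$ chains $0.75$-present at $y$. It takes at most $2^{Ln/a+1}$ values. Apply Lemma 5(b) to independent inputs and fix the second one by averaging. This gives a set $\mathcal G$ such that a uniform $y$ is at expected distance $O(\varepsilon n)$ from some $y^*$ with $\mathcal G(y^*)=\mathcal G$.

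Call a group *alive* at $y$ if at least $\delta a$ of its chains are $0.7$-present. Lemma 8(ii), applied from $y^*$ to $y$, shows that on average at most $C\varepsilon n/a$ groups of $\mathcal G$ are not alive. Applied from $y$ to $y^*$, it shows that on average the groups outside $\mathcal G$ hold at most $O(\delta)n+C\varepsilon n$ chains that are $0.8$-present.

*Cores.* Assume $\delta a>8Q$. For an alive group $j$, list the ends of its $0.6$-present chains in order, with multiplicity. Its *core* $I_j(y)$ is the interval from the $(Q+1)$st end to the $(Q+1)$st from last. A group that is not alive has empty core. Nonempty cores are disjoint and ordered like their groups. Otherwise the last-ending chain of an earlier group would cross $Q+1$ chains of a later one.

Let $\alpha$ align $\mathsf r(y)$ with $\mathsf r(y')$ optimally. Call $j$ *steady* if $\alpha$ matches a point of $I_j(y)$ with a point of $I_j(y')$. Suppose $j$ is alive at both inputs but not steady. At most $2Q$ of its chains end outside each of its two cores, so at least $\delta a-4Q$ of its chains are exceptions in Lemma 8(ii). Hence on average at most $C\varepsilon n/a$ groups of $\mathcal G$ are not steady.

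*Blocks.* Select every $a$th group of $\mathcal G$, say $j_1<\dots<j_{M+1}$. (If fewer than two are selected, put $M=0$.) Then $M\le Ln/a^2+1$ and $Mb\le Cn$. All cores together have length at most $Ln$. By averaging over the $a$ possible selections, we can therefore ensure that
$$\mathbb E\,\#\{i:j_i\text{ is not steady}\}\le C\varepsilon n/a^2,\qquad\mathbb E\sum_i|I_{j_i}(y)|\le C\varepsilon n.\tag{2}$$
If $j_i$ and $j_{i+1}$ are alive, let $B_i(y)$ be the interval $[\min I_{j_i}(y),\min I_{j_{i+1}}(y))$, truncated to its first $b$ positions. Otherwise let it be empty. Put $F_i(y)=\mathsf r(y)[B_i(y)]$.

If $j_i$ and $j_{i+1}$ are alive, every $0.8$-present chain in a group strictly between them ends in the untruncated interval, since otherwise it crosses more than $Q$ chains. The groups of $\mathcal G$ between them hold at most $Qa^2$ chains. At most $Ln/b$ intervals are truncated, and by (2) on average at most $C\varepsilon n/a^2$ are empty. The selected groups, together with the groups of $\mathcal G$ before the first or after the last, hold at most $Cn/a+2Qa^2$ chains. For large $a$, these losses total $O(\delta)n$. This proves the covering statement.

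Suppose $j_i$ and $j_{i+1}$ are steady. The two untruncated strings then differ by at most the lengths of the four cores plus the cost of $\alpha$ between the two matched pairs. Truncation costs a factor of three by (F2). Any other block contributes at most $2b$. So (2) gives
$$\sum_i\mathbb E\,d(F_i(y),F_i(y'))\le C\varepsilon n .$$
Let $G_i$ be empty when the $i$th term exceeds $\varepsilon^{0.9}b$. This costs at most $C\varepsilon^{0.1}n$ in total. For the other indices, apply Lemma 9 with $\beta=\delta/C$. For large $a$ the total error is $O(\delta)n$. □

*Proof of Theorem 3.* For each $\lambda$, Lemma 10 supplies $b$ and $K_0$. Given $\Lambda\ge\lambda$, consider the family $\mathcal H$ of hypotheses obtained from $G_1\cdots G_M$ as follows. Delete at most $Ln/\Lambda$ runs of consecutive factors, and insert between factors, in order, the words of one tuple from Lemma 7(i). Then $\ln|\mathcal H|\le\epsilon'_\Lambda n$, where $\epsilon'_\Lambda\to0$. Choose $\Lambda=\Lambda(\lambda)\ge\max(\lambda,b/\delta)$ so large that
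$$(L+2bK_0/\delta)\sqrt{n\ln2|\mathcal H|}\le\delta n.\tag{3}$$

We select $\lambda$ by the iteration used in strong regularity lemmas (Alon et al., 2000). Put $\lambda_0=1$ and $\lambda_{i+1}=\Lambda(\lambda_i)$. The numbers $\mathbb E\Psi_{\lambda_i}(\mathsf r(y))$ are nonincreasing and lie in $[0,Ln]$. So for some $i\le1/\delta$, the values $\lambda=\lambda_i$ and $\Lambda=\lambda_{i+1}$ satisfy $\mathbb E(\Psi_\lambda-\Psi_\Lambda)(\mathsf r(y))\le\delta Ln$.

Since $\mathbb E\,d(u_0,u_1)\le Ln/k$, Lemmas 7(ii) and 8(i) show that on average all but $O(\delta)n$ positions outside $Z=Z(\mathsf r(y))$ are ends of $0.8$-present chains. Fix $z,\omega$ for which this holds. By Lemma 10, on average only $O(\delta)n$ positions lie outside $Z\cup\bigcup_iB_i(y)$.

Given $y$, treat each interval of $Z$ as follows. Delete the run of factors from the first to the last block meeting it, and insert its word at the corresponding place. This loses at most $2b$ further positions per interval, and it yields a member of $\mathcal H$. Therefore
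$$\mathbb E\min_{h\in\mathcal H}d(\mathsf r(y),h(y))=O(\delta)n.\tag{4}$$

At most $\delta n$ variables are read by more than $K_0/\delta$ of the $G_i$. Fix their values so that (4) holds conditionally. As a function of the other variables, each $d(\mathsf r(y),h(y))$ has differences at most $L+2bK_0/\delta$. By (3) and Lemma 5(a), a single $h\in\mathcal H$ has conditional error $O(\delta)n$. Fixing those variables changes $\mathsf r$ by at most $L\delta n$. So $h$, with the fixed values substituted and its constant words split into letters, is the required program. □

### 3.3. What Changes When the Input Is an Edit Space?

*Proof idea:* Shifting the input by a small fraction of its length barely changes $\mathsf r$. So the program contains shifted copies of most of its own intervals. Outside the nearly constant parts, we show that these copies occur in order and fill an interval of linear length. Random insertions then force each copy to read a bounded window of the input. A succession of such copies is a sweep.

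Let $\mathsf r\in\mathfrak E_L$, and extend the input to an infinite i.i.d. sequence. The parameters of Section 3.2 are no longer in use. For an increasing map $\sigma:[n]\to\mathbb N$, write $U^\sigma$ for $U$ with each $x_i$ replaced by $x_{\sigma(i)}$. Write $U^s$ when $\sigma(i)=i+s$. Applying the same substitution to two functions preserves their distance. Also
$$\mathbb D(\mathsf r^\sigma,\mathsf r)\le2L(\sigma(n)-n),\tag{5}$$
because both inputs are subsequences of $x_1\cdots x_{\sigma(n)}$.

**Normalized Programs.** Index the cells of a program by $[0,m)$, and pad it on both sides with infinitely many constant one-letter cells. Write $g[s,t)$ for the concatenation of the cells in $[s,t)$. Call $g$ *normalized* if $m\le2Ln$ and the expected length of every $g[s,t)$ is within $1$ of $t-s$.

Theorem 3 yields normalized programs of bounded complexity at any accuracy. First split the cells so that each outputs at most one letter, and discard those whose expected length is below a small constant. Then merge consecutive cells, closing a group whenever the cumulative expected length reaches the next integer. Drop the final incomplete group.

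Given weights $\nu\ge0$ on $\mathbb Z$, call $t$ *$\xi$-light* if $\nu[t-h,t+h)\le\xi h$ for all $h\ge1$. By the Hardy–Littlewood maximal inequality, only $O(\nu(\mathbb Z)/\xi)$ points are not $\xi$-light.

**Lemma 11.** *Let $g,g'$ be normalized programs of complexity $K$ with $\mathbb D(g[0,m),g'[0,m'))\le\eta n$. There is a constant $b_0=b_0(K,\eta)$ for which the following hold.*

*(i) There are a nondecreasing map $\tau:\mathbb Z\to\mathbb Z$ and weights $\nu$ of total at most $2\eta n$ such that, for all $s\le t$,*
$$\mathbb D\big(g[s,t),g'[\tau s,\tau t)\big)\le\nu[s,t)+b_0 .$$

*(ii) Let $\xi>0$ and $b\ge5(b_0+2)/\xi$. All but $O(\eta/\xi)n$ points $t$ have a* partner *$t'$, meaning that for all integers $p\le q$,*
$$\mathbb D\big(g[t+p,t+q),\,g'[t'+p,t'+q)\big)\le\xi\max(|p|,|q|,b).$$

*Proof.* (i) Let $a$ be large and $l=\lceil m/a\rceil$. For each input, apply (F1) and round the cuts to cell boundaries. This gives $0=p_0\le\dots\le p_l=m'$ with
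$$\sum_{i<l}d\big(g[ia,ia+a),g'[p_i,p_{i+1})\big)\le d\big(g[0,m),g'[0,m')\big)+a+2Kl .$$
There are at most $\binom{m'+l}{l}$ such sequences, and the logarithm of this number is $O(n\log a/a)$. For each sequence, the left side is a function of at most $2n$ variables with differences $O(K^2)$. By Lemma 5(a), for large $a$ one fixed sequence gives an expected sum of at most $2\eta n$.

Put the $i$th expected term as a weight at the point $ia$. Extend $(p_i)$ in both directions in steps of $a$, and set $\tau t=p_{\lceil t/a\rceil}$. Then (i) holds with $b_0=2a+2$.

(ii) Let $t$ be $\xi/10$-light, and put $t'=\tau t$ and $h=\max(|p|,|q|)$. Comparing expected lengths in (i) gives $|\tau(t+p)-t'-p|\le\xi h/10+b_0+2$, and likewise for $q$. Apply (i) to $[t+p,t+q)$ and move the two endpoints. The distance is at most $0.3\xi h+3b_0+6\le\xi\max(h,b)$. □

**Two Levels of Approximation.** Take a normalized program $g^\circ$ within $\delta^3n$ of $\mathsf r$, of complexity $K_\circ$. Put
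$$Q=\lceil2K_\circ^3/\delta^2\rceil,\qquad\xi=\frac{\delta^2}{4Q(Q+2/\delta)},\qquad\eta=\xi\delta^2 .$$
Then take a normalized program $g$ within $\eta n$ of $\mathsf r$, with cells $[0,m)$. Let $b$ be large in terms of all these constants and the complexity of $g$.

Call an interval $I$ *flat* if $b\le|I|\le6Ln$ and $g[I]$ is within $\delta|I|$ of a constant string. Apply Lemma 11(i) to $(g,g^\circ)$, obtaining $\tau$, $\nu$ and $b_0\le\delta^2b$. Call $t\in[0,m)$ *active* if it is $\delta^2$-light for $\nu$ and is not the left endpoint of a flat interval. Only $O(\delta)n$ points fail the first condition.

**Lemma 12.** *Let $t$ be active, let $b\le e\le6Ln$, and put $U_i=g[t+ie,t+ie+e)$. Then $\mathbb D(U_0,U_i)>\delta^2e$ for some $1\le i\le Q$.*

*Proof.* Suppose not. Let $V_0,\dots,V_Q$ be the disjoint intervals of $g^\circ$ that correspond to the $U_i$ under $\tau$. Lightness gives $\mathbb D(U_0,V_0)\le2\delta^2e$ and $\sum_{i=1}^Q\mathbb D(U_i,V_i)\le3\delta^2Qe$. In particular, $V_0$ has at most $2e$ cells.

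The cells of $g^\circ$ that share a variable with $V_0$ output at most $2eK_\circ^3\le\delta^2Qe$ letters in total. Delete them from $V_1,\dots,V_Q$. By averaging, one of the resulting strings is within $7\delta^2e$ of $V_0$. By (F3), $U_0$ is then within $9\delta^2e\le\delta e$ of a constant. This contradicts activity. □

**Shifted Copies.** Let $S(t)$ be the set of integers $s\in[0,\eta n]$ for which $t$ has a partner $\varphi(s)$ for the pair $(g^s,g)$. Take $\varphi(0)=t$. By (5) and Lemma 11(ii), each $s$ belongs to $S(t)$ for all but $O(\delta^2)n$ points $t$.

Let $t$ be active. By (F3), $g[t,t+b)^s$ shares a variable with $g[\varphi(s),\varphi(s)+b)$. This has two consequences. First, $-b<\varphi(s)<m$. Second, at most a constant number $C_0$ of shifts $s$ have $|\varphi(s)-t|<b/\delta$, because each such $s$ is a difference of two variable indices read by cells within distance $b+b/\delta$ of $t$.

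If $s$ and $s+\ell$ both lie in $S(t)$, call $\varphi(s+\ell)-\varphi(s)$ an *$\ell$-step*.

**Lemma 13.** *Let $t$ be active. If $k,k'$ are $\ell$-steps and $|k|\ge b/\delta$, then $|k'-k|\le2\delta|k|$.*

*Proof.* Combining the partner inequalities at $s+\ell$ and at $s$ shows that every $\ell$-step $k$ satisfies
$$\mathbb D\big(g[t+p,t+q)^\ell,\ g[t+p+k,t+q+k)\big)\le2\xi\big(\max(|p|,|q|,b)+|k|\big).\tag{6}$$
Put $h=\max(|k|,|k'|)$ and $e=|k'-k|\le6Ln$. Suppose that $e\ge\delta h$, so that $e\ge b$. For $0\le i<Q$, apply (6) to both steps with $p=ie-\min(k,k')$ and $q=p+e$. In the notation of Lemma 12, this gives
$$\mathbb D(U_i,U_{i+1})\le4\xi(Qe+2h)\le\delta^2e/Q .$$
Summing over $i$ contradicts that lemma. Hence $e<\delta h\le\delta(|k|+e)$, which gives the claim. □

Put $R_0=2C_0+2$ and $N=\lfloor\eta n/R_0\rfloor$. Call $R\in[1,R_0]$ *suitable* for $t$ if $R\in S(t)$ and the set
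$$T=\{i\in[0,N):iR\in S(t)\}$$
has at least $(1-\delta)N$ elements. By Markov's inequality, each $R$ is unsuitable for only $O(\delta)n$ points. So for all but $O(\delta)n$ active points, at least half the values of $R$ are suitable. For each such point, fix a suitable $R$ for which $k_0=\varphi(R)-t$ has $|k_0|\ge b/\delta$. Let $P$ be $g[t,t+k_0)$ if $k_0>0$, and $g[t+k_0,t)$ otherwise.

**Lemma 14.** *For such a point $t$, we have $|k_0|\le k_1:=10LR_0/\eta$. Moreover, $t$ lies in an interval $I_t\subseteq[-b,m]$ of length at least $N|k_0|/3$ such that $g[I_t]$ is within $O(\delta)|I_t|$ of*
$$P^0P^RP^{2R}\cdots P^{(N-1)R},$$
*with the factors taken in reverse order if $k_0<0$.*

*Proof.* Assume $k_0>0$, and write $\varphi_i=\varphi(iR)$ for $i\in T$. By Lemma 13, every $R$-step is within $2\delta k_0$ of $k_0$.

*The copies occur in order.* We claim that every $jR$-step is at least $k_0$ for $2\le j\le N/2$. Since $T$ misses at most $\delta N$ indices, some $i$ has $i,i+1,i+j\in T$. By induction, $\varphi_{i+j}-\varphi_i\ge2(1-2\delta)k_0$. By Lemma 13, all $jR$-steps are then at least $2(1-2\delta)^2k_0\ge k_0$.

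Consecutive elements of $T$ differ by at most $\delta N+1$, so $\varphi_i$ is increasing on $T$. Put $I_t=[\varphi_0,\varphi_{\max T})$.

*The copies fill most of $I_t$.* Let $1\le j\le\delta N+1$. At least $N/2$ indices $i$ have $i,i+j\in T$, and the corresponding intervals $[\varphi_i,\varphi_{i+j})$ cover each point at most $j$ times. So some $jR$-step is at most $2j|I_t|/N$.

For $j=1$ this gives $k_0\le3|I_t|/N$. Since $|I_t|\le3Ln$, both size bounds follow. For $j\ge2$, Lemma 13 shows that every $jR$-step is at most $3j|I_t|/N$. The differences $j\ge2$ between consecutive elements of $T$ sum to at most $2\delta N$. The corresponding parts of $I_t$ therefore have total length at most $6\delta|I_t|$.

Each remaining part $g[\varphi_i,\varphi_{i+1})$ is within $\xi k_0+2\delta k_0+1\le4\delta k_0$ of $P^{iR}$. At most $2\delta N+1$ factors $P^{iR}$ are unused, and each costs at most $k_0+1$. Adding these errors proves the lemma for $k_0>0$.

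If $k_0<0$, apply the same argument to $-\varphi_i$ and take $I_t=[\varphi_{\max T},t]$. □

**Lemma 15.** *There is a constant $K$ such that, for all but $O(\delta)n$ active points $t$, the string $g[I_t]$ is within $O(\delta)|I_t|$ of a $K$-sweep of the extended input that uses at most $N$ blocks.*

*Proof.* Call two variables *linked* if some interval of $k_1$ cells of $g$ reads both. Each variable is linked to boundedly many others, and $P$ reads boundedly many variables.

Let $\sigma(i)=i+\zeta_1+\dots+\zeta_i$, where the $\zeta_i$ are independent Bernoulli variables of mean $\eta$. With probability $1-o(1)$ we have $\sigma(n)\le n+2\eta n$. By (5), Lemma 11(ii) and Markov's inequality, all but $O(\delta^2)n$ points $t\in[0,m)$ have a partner for $(g^\sigma,g)$ with probability at least $1/2$. Consider such a point.

If $j-i>W$, then given $\sigma(i)$, the variable $\sigma(j)$ takes any one value with probability $O(1/\sqrt{\eta W})$. So for a large constant $W$, with probability at least $3/4$ no two variables of $P$ more than $W$ apart have linked images. Fix a $\sigma$ for which this holds and $t$ has a partner.

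Then $P^\sigma$ is within $\xi|k_0|$ of an interval $V$ of $|k_0|$ cells of $g$. The variables of $P$ whose images are read by $V$ span a window of diameter at most $W$. Fix the other variables of $P$ by averaging, so that the distance from $P^\sigma$ to $V$ does not increase. The resulting function $\tilde P$ reads only that window and is within $2\xi|k_0|$ of $P$. Replace $P$ by $\tilde P$ in Lemma 14.

Choose a block length $B\ge(W+R_0)/\delta$ divisible by $R_0!$. Delete the factors $\tilde P^{iR}$ whose windows cross a block boundary. They form at most a $\delta$ fraction of any $B/R$ consecutive factors. Delete also the boundedly many factors in the first and last blocks. These deletions cost $O(\delta)|I_t|$. Since $R$ divides $B$, the remaining factors compute the same function on every block, so they form a sweep. □

*Proof of Theorem 2.* The flat intervals with left endpoint in $[0,m)$, together with the intervals $I_t$ of Lemma 15, cover all but $O(\delta)n$ points of $[0,m)$. Take a minimal subfamily with the same union. It covers each point at most twice, so its total length is $O(n)$. Each $I_t$ has length at least $N$, so the subfamily contains boundedly many of them. Shrink its members to disjoint subintervals of $[0,m)$ that cover the same part of $[0,m)$.

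Shrinking preserves the approximations. Suppose $g[I]$ is within $O(\delta)|I|$ of a constant or a sweep $U$, and let $I'\subseteq I$. The two endpoints of $g[I']$ inside $g[I]$ have standard deviation at most $C\sqrt{|I|}$, since each cell shares variables with boundedly many others. The same bound holds for the block boundaries in the output of $U$. Apply (F2) at the mean positions of the two endpoints. It shows that $g[I']$ is within $O(\delta)|I|+C\sqrt{|I|}$ of a constant or of a sweep over a smaller fixed range. This is $O(\delta)|I|$, by the choice of $b$ for flat intervals and because $n$ is large for the others.

Delete the uncovered cells, replace each subinterval by its approximation, and merge adjacent constants. We obtain boundedly many pieces with total error $O(\delta)n$. Finally, fix the variables beyond $x_n$ by averaging. Apart from at most one block, which we delete, each sweep becomes a sweep of $x_1\cdots x_n$ together with a constant string. □

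## 4. Conclusions and Future Work

On memoryless sources, the Lipschitz condition for edit distance determines the form of a concept up to a vanishing fraction of errors, and one example identifies it. With only Hamming geometry on the input, the concept is still a concatenation of juntas, but identifying which variables they read takes $\Theta(\log n)$ examples.

Two questions remain. The first is quantitative. The proof of Theorem 3 iterates a fast-growing function about $1/\delta$ times, so the constants are enormous and the learner is not practical. We do not know how fast the error rate from one example can tend to zero.

The second concerns the source. Our proofs use independence of the letters, whereas natural language has memory. Extending Theorem 2 to mixing Markov sources would be the next step toward that setting.
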